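\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\Tb{T_{\textnormal{batch}}}
\newcommand\D{\mathcal{D}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Reg{\mathcal{R}}
\newcommand\eps{\varepsilon}
\newcommand\hN{\widehat{N}}
\newcommand\hM{\widehat{M}}
\newcommand\hPhi{\widehat{\Phi}}
\newcommand\bP{\overline{P}}
\newcommand\xt{\widetilde{x}}
\newcommand\gt{\widetilde{g}}
\newcommand\ip[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem*{remark*}{Remark}

\begin{document}

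\title{Bandit Convex Optimization at the Optimal Price of Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the price of local differential privacy in adversarial bandit convex optimization with Lipschitz losses. Known locally private algorithms multiply the non-private regret by a power of $1/\eps$. We show that the two costs add if each user keeps her own exploration secret. In dimension $n$ we obtain regret
\[
\widetilde{O}\Big(\min\{\sqrt{n}\,T^{3/4},\,n^{3/2}\sqrt{T}\}+\sqrt{n\kappa T}/\eps\Big),\qquad \kappa=\min\{n,\log(1/\delta)\}\,.
\]
The first term is the best known non-private bound, and we prove that the second is optimal in all four parameters. The $T^{3/4}$ bound is attained by a projection-free algorithm. Under approximate privacy with small $\eps$, one function value per user is therefore as good as the entire loss function, up to logarithmic factors. Under pure privacy it is worse by a factor of $\sqrt n$, although the two notions of local privacy are essentially equivalent under full information.
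\end{abstract}

\section{Introduction}
An online service that learns from its users faces two limits on what it can know. It sees how a user responds only to the decision she was offered, and even that response may be too sensitive to collect. Bandit convex optimization~\cite{FKM} models the first limit. Local differential privacy~\cite{KLNRS,DJW} models the second, by requiring that whatever leaves a user's device be nearly independent of her data.

The usual way to meet both limits is to take a bandit algorithm and add noise to it. Smith and Thakurta~\cite{ST} perturb sums of gradient estimates. Ene, Nguyen and Vladu~\cite{ENV} do so in the projection-free setting. For $T\ge n^2$ they obtain regret $\widetilde O(\sqrt n\,T^{3/4}/\eps)$ under approximate privacy, with a worse dependence on the dimension $n$ under pure privacy. Both works assume a trusted curator. In the local model, Zheng et al.~\cite{Zheng} perturb each observed value, which multiplies the regret of a bandit algorithm by $\widetilde O(1/\eps)$.

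The analysis in~\cite{ENV} has an unusual feature: its privacy proof draws on the random directions that the algorithm already uses for exploration. That argument applies only to approximate privacy, and the authors single out the resulting difference between the two notions. This suggests two questions. How much privacy can exploration supply on its own? And can bandit feedback make pure privacy inherently more expensive than approximate privacy? We answer both in the local model.

\medskip
{\bf Our Contributions.}
In our protocols the server announces a distribution over actions. The user samples an action on her own device, observes one loss value, and sends a message. Everything that the server sees must be private (Definition~\ref{def:dp}). This division of work is standard in locally private contextual bandits and reinforcement learning~\cite{Zheng,Garcelon}. Throughout, $n,T\ge2$, $\eps\in(0,1]$, $\delta\in[0,1/4]$, and
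\[
\kappa=\min\{n,\log(1/\delta)\}\,,
\]
so that $\kappa=n$ for pure privacy.

\begin{thm}\label{thm:upper}
Let $\D\subseteq\R^n$ be a compact convex set of diameter $D$, and let the losses be convex, $L$-Lipschitz and bounded by $LD$ in absolute value. The following protocols are $(\eps,\delta)$-locally private.
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item \textsc{SecretBandit} (Algorithm~\ref{alg:first}) makes one linear optimization call over $\D$ per round. Its actions lie within distance $D\sqrt n\,T^{-1/4}$ of $\D$, as in~\cite{ENV}, and its expected regret is
\[
\Reg_T=LD\cdot O\bigg(\sqrt n\,T^{3/4}+\frac{\sqrt{n\kappa T}}{\eps}\bigg)\,.
\]
\item \textsc{SecretNewton} (Algorithm~\ref{alg:second}) uses projections. Its actions lie in $\D$, and its expected regret is
\[
\Reg_T=LD\cdot O\bigg(n^{3/2}\sqrt T\log^5T+\frac{\sqrt{n\kappa T}}{\eps}\log^{5/2}T\bigg)\,.
\]
\end{itemize}
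\end{thm}

\begin{thm}\label{thm:lower}
Let $\D$ be a Euclidean ball of diameter $D$ and let $\delta\le\eps^4$. Consider any protocol that is $(\eps,\delta)$-locally private for the above class of losses and whose actions lie within distance $D$ of $\D$. On some sequence of affine losses, it has
\[
\Reg_T=LD\cdot\Omega\big(\min\{T,\sqrt{n\kappa T}/\eps\}\big)\,.
\]
If the server learns the actions, the same bound holds with $n$ in place of $\kappa$.
\end{thm}

The best previous local guarantees come from the reduction of~\cite{Zheng}. It gives $\widetilde O(n^{3/2}\sqrt T/\eps)$ with the recent algorithm of Bakhtiari, Jamieson, Lattimore and Ratliff~\cite{BJLR}. With the algorithm of~\cite{FKM} and a retuned smoothing radius, it gives $\widetilde O(\sqrt n\,T^{3/4}/\sqrt\eps)$. Theorem~\ref{thm:upper} improves on the minimum of these by a factor of up to $n$, ignoring logarithms. To read the two theorems together, let $\eps_*=\sqrt\kappa\max\{T^{-1/4},1/n\}$.
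\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item For $\eps\ge\eps_*$, local privacy is free: we match the best known non-private regret up to logarithms.
\item For $\eps\le\eps_*$ and $\delta\le\eps^4$, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{n\kappa T}/\eps\})$. The bounds agree up to a constant factor when $\eps\le\sqrt\kappa\,T^{-1/4}$. For polynomially small $\delta$ this is, up to logarithms, the optimal rate $\sqrt{nT}/\eps$ for users who know their whole loss function~\cite{DJW}. In this range bandit feedback is free.
\item For $\eps\le1/n$ and $T\ge n^2/\eps^2$, pure privacy costs $\widetilde\Theta(\sqrt n)$ times more than approximate privacy with polynomially small $\delta$. Under full information, approximate local randomizers can be made pure at essentially no cost~\cite{BNS}. No such conversion exists for users who make a single evaluation.
\end{itemize}
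For $n^2\le T\le n^{10/3}$ the term $\sqrt n\,T^{3/4}$ is also necessary on the ball, up to logarithms, by the non-private lower bound of Rajaraman and Han~\cite{RH}. (Their observation noise can be folded into the losses at a logarithmic cost.)

Secret exploration also helps when the curator is trusted.

\begin{thm}\label{thm:joint}
With a trusted curator, \textsc{SecretBandit} can be made $(\eps,\delta)$-jointly private with
\[
\Reg_T=LD\cdot O\big(\sqrt n\,T^{3/4}+(n\kappa)^{1/4}\sqrt{T/\eps}\big)\,.
\]
\end{thm}

Up to logarithms, the second term is what tree based aggregation achieves with exact gradients~\cite{ST,Kairouz}. It is dominated by the first term as soon as $\eps\ge\sqrt{\kappa/(nT)}$.

Our guarantees protect a user against all other users together, and in the local model against the server as well. They differ from the definition in~\cite{ENV}, which also publishes her own action. By the last sentence of Theorem~\ref{thm:lower}, hiding that action is necessary for our local rates. If the actions are exposed after all, our protocols remain $(\log3,0)$-private.

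\medskip
{\bf Our Techniques.}
Take the one-point gradient estimator $f(x+\zeta u)\,u$, where $u$ is a random unit vector, and round the loss value to a random sign. The result is a point $v$ on the sphere with density
\[
1+\tfrac14\big(f(x+\zeta v)-f(x-\zeta v)\big)\,.
\]
An observer cannot tell whether the user tried direction $v$ and reported a high loss, or tried $-v$ and reported a low one. For $1$-Lipschitz $f$, the density is $1\pm O(\zeta)$ everywhere and $1\pm\widetilde O(\zeta/\sqrt n)$ on most of the sphere. The estimator is thus a local randomizer whose privacy improves as the exploration radius shrinks. The variance that bandit algorithms have always tolerated serves as the privacy noise.

To reach $\sqrt T$ regret we need a second-order method in which the exploration distribution is always narrow, and in which samples are mapped into $\D$ by a contraction. We build on the Gaussian-smoothing Newton method of~\cite{BJLR}. The non-private rate $n^{3/2}\sqrt T$ and the key convexity inequality (Lemma~\ref{lem:tangent}) are theirs. Their radial map into $\D$ need not be a contraction, so we use Euclidean projection instead. This destroys convexity, and we control the resulting bias with a public distance penalty. We also use a different restart test, which needs no focus region.

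For the lower bound, privacy limits the derivative of the message distribution in each direction of the parameter space. Averaging over directions then bounds the trace of the Fisher information by $O(\eps^2n/\kappa)$. The difficulty is that privacy controls differences, and we need to control derivatives. We show that for a single evaluation, each derivative is \emph{exactly} a constant multiple of the difference between two distributions over convex losses (Lemma~\ref{lem:test}).

\medskip
{\bf Other Related Work.}
Our projection-free algorithm uses the batching scheme of Garber and Kretzu~\cite{GK}, in the form given in~\cite{ENV}. Second-order bandit methods were developed in~\cite{LG,Fokkema}, and restarts on negative regret go back to~\cite{HL,BEL}. See~\cite{HZ} for a further $\widetilde O(n^{3/2}\sqrt T)$ algorithm and an account of concurrent work. Fisher information is an established tool for local privacy lower bounds~\cite{BCO}.

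Several works ask whether the randomness of zeroth-order methods provides privacy. Gupta, Razaviyayn and Sharan~\cite{GRS} give a negative answer for projected zeroth-order gradient descent without added noise. Random directions do amplify additive noise when the iterates are hidden~\cite{Hidden}. Wang and Tang~\cite{WT} study the intrinsic privacy of two-point estimators in distributed optimization. Our rounded one-point estimator is closer to the spherical randomizer of Duchi, Jordan and Wainwright~\cite{DJW}, which requires the full gradient. Joint privacy with finitely many arms is studied in~\cite{JointMAB}. A separation between pure and approximate local privacy is also known for graphs, where the inputs of different users overlap~\cite{RSWZ}.

\section{Preliminaries}\label{sec:prelim}
{\bf Bandit Convex Optimization.}
Losses $f_1,\dots,f_T$ are fixed in advance, one for each user. In round $t$ the server makes a broadcast that depends on its coins and on the earlier messages. Using fresh private coins, user $t$ chooses an action $x_t$, observes only $f_t(x_t)$, and sends a message. The \emph{transcript} consists of the server's coins and the messages. The expected regret is
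\[
\Reg_T=\E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\D}\sum_{t=1}^Tf_t(x)\,.
\]

\medskip
{\bf Differential Privacy.}
Distributions $P$ and $P'$ are \emph{$(\eps,\delta)$-close} if $P(S)\le e^\eps P'(S)+\delta$ and $P'(S)\le e^\eps P(S)+\delta$ for every event $S$.

\begin{definition}\label{def:dp}
A protocol is \emph{$(\eps,\delta)$-locally private} if any two loss sequences that differ in one round give $(\eps,\delta)$-close transcripts. It is \emph{$(\eps,\delta)$-jointly private}~\cite{KPRU} if, whenever two sequences differ only in round $t$, the joint distributions of the broadcasts and the actions $(x_i)_{i\ne t}$ are $(\eps,\delta)$-close.
\end{definition}

The lower bound assumes only this transcript form of local privacy. Our local protocols have the stronger property that each message is private for every valid broadcast.

\medskip
{\bf Parameters and Assumptions.}
We write $B$ for the Euclidean unit ball, $\Pi$ for Euclidean projection onto $\D$, $d(x)=\|x-\Pi x\|$, and $\|x\|_P^2=x^\top Px$. Matrix norms are operator norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

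A loss is \emph{admissible} if it is convex, $L$-Lipschitz and bounded by $LD$ in absolute value on the set of allowed actions. This set is $\D$ for Algorithm~\ref{alg:second} and $\D+\zeta B$ for Algorithm~\ref{alg:first}. Appendix~\ref{app:domain} removes the enlargement when $\D$ contains a ball. For the upper bounds we normalize so that $L=D=1$ and $0\in\D$. The regret is then at most $2T$. For the analysis only, we extend each loss to a convex $1$-Lipschitz function on $\R^n$ by $x\mapsto\inf_y\{f(y)+\|x-y\|\}$.

\medskip
{\bf The Projection-Free Setting.}
A linear optimization oracle returns a minimizer of a given linear function over $\D$. With $k$ calls, the conditional gradient method minimizes $\frac12\|x-a\|^2$ over $\D$ to within $2/k$~\cite{Jaggi}. By strong convexity, its output is within distance $2/\sqrt k$ of $\Pi a$.

\medskip
{\bf Smoothing.}
Let $\widehat f(x)$ be the average of a convex $1$-Lipschitz function $f$ over $x+\zeta B$. Then $\widehat f$ is convex and $1$-Lipschitz, $|\widehat f-f|\le\zeta$, and $\nabla\widehat f(x)=\frac n\zeta\E[f(x+\zeta u)u]$ for $u$ uniform on the unit sphere~\cite{FKM}.

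\medskip
{\bf Concentration.}
We use the following standard bounds~\cite{Ledoux}. Let $\psi$ be $a$-Lipschitz, let $u$ be uniform on the unit sphere of $\R^n$, and let $Z$ be a standard Gaussian vector. Then $\E e^{\psi(u)-\E\psi(u)}\le e^{Ca^2/n}$, and
\[
\Pr[|\psi(u)-\E\psi(u)|>r]\le2e^{-cnr^2/a^2},\qquad \Pr[|\psi(Z)-\E\psi(Z)|>r]\le2e^{-r^2/(2a^2)}\,.
\]

\section{Algorithms}\label{sec:alg}
Both algorithms access the losses through one routine, \textsc{SecretCompare}$(a,b)$, which the user runs. She draws a uniform sign $\xi$, and plays $a$ if $\xi=1$ and $b$ otherwise. On observing the loss $y$, she draws a sign $s'$ with mean $y/2$ and returns $s=\xi s'$. She keeps $\xi$ and $s'$ secret. The routine makes one evaluation, and
\begin{equation}\label{eq:compare}
\E s=\tfrac14\big(f(a)-f(b)\big)\,.
\end{equation}

Algorithm~\ref{alg:first} applies the routine to two opposite perturbations of a center. The center stays fixed during a batch, while the server computes the next one. The last batch may be incomplete. In the local model we set $\nu_j=0$. With a trusted curator, the $\nu_j$ are independent with density proportional to $e^{-\zeta\|\nu\|}$.

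\begin{algorithm}[h]
\caption{\textsc{SecretBandit}$(T,\zeta)$}\label{alg:first}
\begin{algorithmic}[1]
\STATE $\Tb=\lceil4n^2/\zeta^2\rceil$, $\eta=(T\,\Tb)^{-1/2}$, $\xt_1=0$, $S_0=0$.
\FOR{$j=1$ {\bfseries to} $\lceil T/\Tb\rceil$}
\FOR{each of the next $\Tb$ users $t$}
\STATE The user draws $u_t$ uniformly from the unit sphere.
\STATE She computes $s_t=\textsc{SecretCompare}(\xt_j+\zeta u_t,\xt_j-\zeta u_t)$ and sends $v_t=s_tu_t$.
\STATE The server makes one conditional gradient step on $\min_{x\in\D}\frac12\|x+\eta S_{j-1}\|^2$.
\ENDFOR
\STATE Let $\xt_{j+1}$ be the output of the conditional gradient method.
\STATE $\gt_j=\frac{2n}{\zeta}\big(\nu_j+\sum_{t\text{ in batch }j}v_t\big)$, $S_j=S_{j-1}+\gt_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:reg1}
For $\zeta\le1$, both versions of Algorithm~\ref{alg:first} have $\Reg_T=O(n\sqrt T/\zeta+\zeta T)$.
\end{lem}

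Algorithm~\ref{alg:second} applies the routine to two projected Gaussian samples, and adapts their covariance to the curvature of the losses. Let $C_0$ be a sufficiently large absolute constant. The parameters are
\begin{equation}\label{eq:params}
\ell=C_0\log T,\quad\Lambda=n\ell^3,\quad\sigma\le\frac1\Lambda,\quad R=\frac4\sigma,\quad\gamma=\frac1{\ell^3\sqrt{nT}},\quad\eta=R\ell\gamma\,.
\end{equation}
If $T<n/\sigma^2$, the users play $0$ and send nothing. Otherwise the server maintains a quadratic function $\hN$ and an affine function $\hM$.

\begin{algorithm}[h]
\caption{\textsc{SecretNewton}$(T,\sigma)$}\label{alg:second}
\begin{algorithmic}[1]
\STATE Start an epoch: $\hN(y)=R^2+\|y\|^2/\sigma^2$, $\hM=0$, $P=I/\sigma^2$, $\mu=0$.
\FOR{each user}
\STATE The server broadcasts $(\mu,P)$.
\STATE The user draws independent $Z,Z'\sim\mathcal N(0,I)$ and sets $X=\mu+P^{-1/2}Z$, $X'=\mu+P^{-1/2}Z'$.
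\STATE She computes $s=\textsc{SecretCompare}(\Pi X,\Pi X')$.
\STATE If $\max\{\|Z\|,\|Z'\|\}>\sqrt{n\ell}$, she replaces $s$ by a uniform sign. She sends $(Z,Z',s)$.
\STATE The server sets $Y=4s+\Lambda(d(X)-d(X'))$. If $s$ was replaced or $|Y|>\sqrt\ell$, it sets $Y=0$.
\STATE With $w(y)=P^{1/2}(y-\mu)$, it updates
\[
\hN(y)\gets\hN(y)+\gamma Y\,w(y)^\top(ZZ^\top-I)\,w(y),\qquad\hM(y)\gets\hM(y)+2\eta Y\ip Z{w(y)}\,.
\]
\STATE $P\gets\frac12\nabla^2\hN$, \ $\mu\gets\arg\min_{y\in\D}\{\hN(y)+\hM(y)\}$.
\STATE If $\hN(\mu)>4R^2$ or $P\not\succeq I/(2\sigma^2)$, start a new epoch as in line 1.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The truncation in line 7 gives
\begin{equation}\label{eq:step}
\|\gamma Y(ZZ^\top-I)\|\le\gamma n\ell^{3/2}\le\tfrac12,\qquad\eta|Y|\,\|Z\|\le\frac R{\ell\sqrt T}\,.
\end{equation}
In particular $P$ stays positive definite, so line 9 is a convex quadratic program over $\D$. We assume that this program and the projections are solved exactly. Every broadcast satisfies $P\succeq I/(2\sigma^2)$, which the user can check.

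\begin{lem}\label{lem:reg2}
Algorithm~\ref{alg:second} has $\Reg_T=O(\ell^2\sqrt{nT}/\sigma)$.
\end{lem}

\section{Regret Analysis}
\subsection{The Projection-Free Algorithm}
\begin{proof}[Proof of Lemma~\ref{lem:reg1}]
If $\Tb>T$, the claimed bound is $\Omega(T)$ and holds trivially. So assume $\Tb\le T$. By~\eqref{eq:compare} and the smoothing identity, the mean of $\gt_j$ given the earlier batches is $g_j=\sum_{t\text{ in batch }j}\nabla\widehat f_t(\xt_j)$, and $\|g_j\|\le\Tb$. The $v_t$ in a batch are conditionally independent unit vectors, and $\E\|\nu_j\|^2\le n(n+1)/\zeta^2\le\Tb$. Hence
\[
\E\|\gt_j\|^2\le\Tb^2+\frac{4n^2}{\zeta^2}\cdot2\Tb\le3\Tb^2\,.
\]
Let $z_j=\Pi(-\eta S_{j-1})$. The standard bound for lazy mirror descent (see~\cite[Appendix B]{ENV}) gives, for $x\in\D$,
\[
\E\sum_j\ip{g_j}{z_j-x}=\E\sum_j\ip{\gt_j}{z_j-x}\le\frac1{2\eta}+\frac\eta2\sum_j\E\|\gt_j\|^2=O\big(\sqrt{T\,\Tb}\big)\,.
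\]
We have $\xt_1=z_1$. For $j\ge2$,
\[
\|\xt_j-z_j\|\le\|\xt_j-z_{j-1}\|+\|z_{j-1}-z_j\|\le2/\sqrt{\Tb}+\eta\|\gt_{j-1}\|\,.
\]
Therefore $\E\sum_j\ip{g_j}{\xt_j-z_j}=O(T/\sqrt{\Tb}+\sqrt{T\,\Tb})$. Finally, each $t$ in batch $j$ satisfies $f_t(x_t)-f_t(x)\le\ip{\nabla\widehat f_t(\xt_j)}{\xt_j-x}+3\zeta$. Summing these bounds and substituting $\Tb$ proves the lemma.
\end{proof}

\subsection{The Second-Order Algorithm}\label{sec:newton}
Lemma~\ref{lem:reg2} is trivial when $T<n/\sigma^2$, so assume $T\ge n/\sigma^2$. Then $n$, $\ell$ and $1/\sigma$ are at most $T$. The constants hidden in $O(\cdot)$ below do not depend on $C_0$, so we may make $O(\ell^{-1/2})$ as small as we like.

Fix an epoch and number its rounds $1,\dots,\tau$. A subscript $t$ refers to the state before round $t$. The subscript $\tau+1$ refers to the state after the last update and before any reset. We write $\E_t$ for expectation given everything before round $t$. Define the penalized loss and its smoothed derivatives in the coordinates of round $t$ by
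\[
\phi_t(z)=(f_t+\Lambda d)(\mu_t+P_t^{-1/2}z),\qquad g_t=\E_t[\phi_t(Z)Z],\qquad H_t=\E_t[\phi_t(Z)(ZZ^\top-I)]\,.
\]
The function $\phi_t$ is convex and $2$-Lipschitz. Gaussian integration by parts gives $H_t=\E_t[\nabla\phi_t(Z)Z^\top]$. This is the Hessian of a convex function, namely the Gaussian smoothing of $\phi_t$, so $0\preceq H_t\preceq2I$. The noiseless counterparts of $\hN_t$ and $\hM_t$ are
\[
N_t(y)=R^2+\frac{\|y\|^2}{\sigma^2}+\gamma\sum_{i<t}w_i(y)^\top H_iw_i(y),\qquad M_t(y)=2\eta\sum_{i<t}\ip{g_i}{w_i(y)}\,.
\]
Let $\bP_t=\frac12\nabla^2N_t$. The function $N_t$ is nondecreasing in $t$. It is the squared norm of an affine map, so
\begin{equation}\label{eq:triangle}
\Big|\sqrt{N_t(y)}-\sqrt{N_t(y')}\Big|\le\|y-y'\|_{\bP_t}\le\sqrt{N_t(y)}+\sqrt{N_t(y')}\,.
\end{equation}
Let $\beta=1/200$. Call the index $t$ \emph{accurate} if $|\hN_t-N_t|+|\hM_t-M_t|\le\beta N_t$ at every point of $\R^n$. Comparing quadratic parts shows that in this case $(1-\beta)\bP_t\preceq P_t\preceq(1+\beta)\bP_t$.

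We need three lemmas, which are proved in Appendix~\ref{app:newton}. The third is the regret switching inequality of~\cite{BJLR}, written in our coordinates.

\begin{lem}\label{lem:geometry}
If $t\le\tau$ and $1,\dots,t$ are accurate, then
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $N_t(\mu_t)\le4.1R^2$, and $\|w_t(y)\|\le4\sqrt{N_t(y)}$ for all $y$;
\item $\|\bP_{t+1}\|^{1/2}\le3T/\sigma$ and $\gamma\sum_{i\le t}\tr H_i\le n\ell$;
\item $\Lambda\,\E_td(X_t)\le\tr H_t$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:accurate}
Given the history before the epoch, all of $1,\dots,\tau+1$ are accurate with probability at least $1-T^{-2}$.
\end{lem}

\begin{lem}\label{lem:tangent}
For all $w\in\R^n$ and $\|v\|\le1$,
\[
\E_t\phi_t(Z)-\phi_t(w)\le-\ip{g_t}w-v^\top H_tw+2\tr H_t+C(\sqrt n+\|w\|)\,e^{-1/(4\|v\|^2)}\,.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:reg2}]
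Fix $x\in\D$ and an epoch in which every index is accurate. Let $\Gamma=\sum_{t\le\tau}(\E_tf_t(x_t)-f_t(x))$. We show that $\Gamma\le R^2/\eta$, and that $\Gamma\le0$ if the epoch ends in a restart. Put $\hPhi_t=\hN_t+\hM_t$ and $\Phi_t=N_t+M_t$. We omit the subscript $\tau+1$.

First we control the iterates. For $z\in\D$, the optimality of $\mu_t$ gives $\hPhi_t(z)\ge\hPhi_t(\mu_t)+\|w_t(z)\|^2$. By~\eqref{eq:step},
\begin{equation}\label{eq:onestep}
\hPhi_{t+1}(z)\ge\hPhi_t(\mu_t)+\frac12\|w_t(z)\|^2-\frac{2R}{\ell\sqrt T}\|w_t(z)\|\ge\hPhi_t(\mu_t)-\frac{2R^2}{\ell^2T}\,.
\end{equation}
Since $\hPhi_1(\mu_1)=R^2$, we get $\hPhi\ge0$ on $\D$. Also $\hPhi(\mu)\le\hPhi(\mu_\tau)=\hPhi_\tau(\mu_\tau)$, so the first inequality in~\eqref{eq:onestep} gives $\|w_\tau(\mu)\|\le4R/\ell$. We have $\|\mu-\mu_\tau\|_{\bP}^2\le2\|w_\tau(\mu)\|^2$ and $N(\mu_\tau)=N_\tau(\mu_\tau)\le4.1R^2$. By~\eqref{eq:triangle}, it follows that $\sqrt{N(\mu)}\le3R$.

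Now let $y$ minimize $\Phi$ over $\D$. Accuracy and $\hPhi(\mu)\le\hPhi(y)$ give
\[
\|\mu-y\|_{\bP}^2\le\Phi(\mu)-\Phi(y)\le\beta\big(N(\mu)+N(y)\big)\le\tfrac1{100}\max\{N(\mu),N(y)\}\,.
\]
Using~\eqref{eq:triangle} again,
\begin{equation}\label{eq:close}
0.9\sqrt{N(\mu)}\le\sqrt{N(y)}\le\sqrt{N(\mu)}/0.9\le4R\,.
\end{equation}
Lemma~\ref{lem:geometry}(a) then gives $\|w_t(y)\|\le16R$ for every $t\le\tau$.

Next we bound $\Gamma$. The action $x_t$ is distributed as $\Pi X_t$, and $f_t(\Pi X_t)\le f_t(X_t)+d(X_t)$. Hence $\E_tf_t(x_t)\le\E_t\phi_t(Z)$. Also $\phi_t(w_t(x))=f_t(x)$. Apply Lemma~\ref{lem:tangent} with $w=w_t(x)$ and $v=w_t(y)/(R\ell)$, multiply by $2\eta$, and sum over $t$. Here $\|v\|\le16/\ell$ and $\|w\|\le4T/\sigma$, so the exponential terms contribute at most $1$ in total. By Lemma~\ref{lem:geometry}(b), the trace terms contribute at most $4Rn\ell^2\le R^2/\ell$. Thus
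\[
2\eta\Gamma\le-M(x)-2\gamma\sum_{t\le\tau}w_t(y)^\top H_tw_t(x)+R^2/\ell+1\,.
\]
Written out, the optimality condition $\ip{\nabla\Phi(y)}{x-y}\ge0$ says that
\[
M(x)+2\gamma\sum_{t\le\tau}w_t(y)^\top H_tw_t(x)\ge\Phi(y)+N(y)-2R^2-2\ip yx/\sigma^2\,.
\]
We have $2\ip yx/\sigma^2\le R^2/8$ and $\Phi(y)\ge\hPhi(y)-\beta N(y)\ge-\beta N(y)$. Therefore
\[
2\eta\Gamma\le2.5R^2-(1-\beta)N(y)\,.
\]
Since $N(y)\ge R^2$, this gives $\Gamma\le R^2/\eta$. Accuracy implies $P\succeq I/(2\sigma^2)$, so a restart can only be caused by $\hN(\mu)>4R^2$. In that case~\eqref{eq:close} gives $N(y)\ge0.81\cdot4R^2/(1+\beta)>3R^2$, and hence $\Gamma\le0$.

There are at most $T$ epochs. By Lemma~\ref{lem:accurate}, all their indices are accurate with probability at least $1-1/T$. On this event only the last epoch can contribute positively. Hence $\Reg_T\le R^2/\eta+2=4\ell^2\sqrt{nT}/\sigma+2$.
\end{proof}

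\section{Privacy Analysis}\label{sec:privacy}
In each case we compare the distribution of a message with a reference distribution that does not depend on the loss.

\begin{lem}\label{lem:density}
Let $P$ and $P'$ have densities $1+h$ and $1+h'$ with respect to a distribution $Q$, where $|h|,|h'|\le1$. Suppose that each of the events $|h|>\eps/3$ and $|h'|>\eps/3$ has $Q$-probability at most $\delta/4$. Then $P$ and $P'$ are $(\eps,\delta)$-close.
\end{lem}
\begin{proof}
The union of the two events has probability at most $\delta$ under both $P$ and $P'$. Outside it, the ratio of the densities in either order is at most $(1+\eps/3)/(1-\eps/3)\le1+\eps$.
\end{proof}

\begin{lem}\label{lem:odd}
Let $h$ be an odd $a$-Lipschitz function on the unit sphere, where $a\le c\,\eps\sqrt{n/\kappa}$ for a sufficiently small $c$. Then $\Pr[|h(u)|>\eps/3]\le\delta/4$ for uniform $u$.
\end{lem}
\begin{proof}
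If $\kappa=n$, then $|h(u)|=\frac12|h(u)-h(-u)|\le a\le\eps/3$ everywhere. Otherwise $\kappa=\log(1/\delta)$. Since $\E h=0$, concentration bounds the probability by $2e^{-3\kappa}=2\delta^3\le\delta/4$.
\end{proof}

\begin{lem}[Local privacy]\label{lem:local}
For a sufficiently small $c$, Algorithm~\ref{alg:first} is $(\eps,\delta)$-locally private if $\zeta\le c\,\eps\sqrt{n/\kappa}$. The same holds for Algorithm~\ref{alg:second} if $\sigma\le c\,\eps/\sqrt{\kappa\ell}$.
\end{lem}
\begin{proof}
A loss affects the later rounds only through its user's message. So it suffices to fix the broadcast and show that any two admissible losses give $(\eps,\delta)$-close messages.

Consider Algorithm~\ref{alg:first} with center $x$, and let
\begin{equation}\label{eq:h}
h(v)=\tfrac14\big(f(x+\zeta v)-f(x-\zeta v)\big)\,.
\end{equation}
The message equals $v$ when $(u,s)=(v,1)$ or $(u,s)=(-v,-1)$. By~\eqref{eq:compare}, its density with respect to the uniform distribution is $\frac12(1+h(v))+\frac12(1-h(-v))=1+h(v)$. The function $h$ is odd and $\zeta/2$-Lipschitz, so Lemmas~\ref{lem:odd} and~\ref{lem:density} apply.

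For Algorithm~\ref{alg:second}, let $Q$ be the law of two independent standard Gaussian vectors and a uniform sign. The message has density $1+s\,k(Z,Z')$ if $\|Z\|,\|Z'\|\le\sqrt{n\ell}$, and density $1$ otherwise, where
\[
k(Z,Z')=\tfrac14\big(f(\Pi X)-f(\Pi X')\big)\,.
\]
The map $\Pi$ is a contraction and $\|P^{-1/2}\|\le\sqrt2\sigma$, so $k$ is $\sigma/2$-Lipschitz. It has mean zero by symmetry. If $\kappa=n$, the density differs from $1$ by at most $\sigma\sqrt{n\ell}\le\eps/3$ everywhere. Otherwise, Gaussian concentration gives $Q(|k|>\eps/3)\le2e^{-3\kappa}\le\delta/4$. Lemma~\ref{lem:density} applies in both cases.
\end{proof}

With a trusted curator, the noise $\nu_j$ reduces the Lipschitz constant of the density from $O(\zeta)$ to $O(\zeta^2/n)$.

\begin{lem}[Joint privacy]\label{lem:joint}
With a trusted curator, Algorithm~\ref{alg:first} is $(\eps,\delta)$-jointly private if $\zeta\le1$ and $\zeta^2\le c\,\eps\,n^{3/2}/\sqrt\kappa$ for a sufficiently small $c$.
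\end{lem}
\begin{proof}
Let user $t$ belong to batch $j$. Condition on the earlier batches and on the coins of all other users. The broadcasts and the other users' actions then depend on $f_t$ only through $o=v_t+\nu_j$.

Let $Q$ be the law of $v+\nu_j$ for $v$ uniform on the sphere, and let $h$ be as in~\eqref{eq:h}. The density of $o$ with respect to $Q$ is $1+\overline h(o)$, where
\[
\overline h(o)=\E_v[h(v)p_o(v)],\qquad p_o(v)=\frac{e^{-\zeta\|o-v\|}}{\E_{v'}e^{-\zeta\|o-v'\|}}\,.
\]
The function $\psi(v)=-\zeta\|o-v\|$ is $\zeta$-Lipschitz. By Jensen's inequality and concentration,
\[
\E_v(p_o(v)-1)^2\le\E_ve^{2(\psi(v)-\E\psi)}-1\le C\zeta^2/n\,.
\]
Fix $r>0$ and unit vectors $\omega,\omega'$. Let $U$ be a rotation that sends $\omega$ to $\omega'$ and fixes the orthogonal complement of a plane containing both. Then $\E_v\|Uv-v\|^2=2\|\omega-\omega'\|^2/n$. We have $p_{Uo}(Uv)=p_o(v)$ and $\E_v[h(Uv)-h(v)]=0$. By Cauchy--Schwarz,
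\[
|\overline h(r\omega')-\overline h(r\omega)|=\big|\E_v\big[(h(Uv)-h(v))(p_{r\omega}(v)-1)\big]\big|\le\frac{C\zeta^2}n\|\omega-\omega'\|\,.
\]
So $\omega\mapsto\overline h(r\omega)$ is $C\zeta^2/n$-Lipschitz, and it is odd. Under $Q$, the direction of $o$ is uniform given its length. Lemmas~\ref{lem:odd} and~\ref{lem:density} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:joint}]
For Algorithm~\ref{alg:first}, let $\zeta$ be the minimum of $1$, $\sqrt n\,T^{-1/4}$, and the largest value allowed by Lemma~\ref{lem:local} (for Theorem~\ref{thm:upper}) or Lemma~\ref{lem:joint} (for Theorem~\ref{thm:joint}). If $\zeta=1$, then $\sqrt n\,T^{3/4}\ge T$ and the regret bound is trivial. Otherwise it follows from Lemma~\ref{lem:reg1}. For Algorithm~\ref{alg:second}, take $\sigma=\min\{1/\Lambda,\,c\,\eps/\sqrt{\kappa\ell}\}$ and apply Lemmas~\ref{lem:reg2} and~\ref{lem:local}.
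\end{proof}

\begin{remark*}
The sign $s'$ has mean in $[-1/2,1/2]$, so both protocols are $(\log3,0)$-private even if all actions are published. Likewise, Algorithm~\ref{alg:first} run on the losses $\eps f_t/2$ with $\zeta=\min\{1,\sqrt n\,T^{-1/4}\}$ is $(\eps,0)$-private with all actions published. Its regret on the original losses is $O(\sqrt n\,T^{3/4}/\eps)$. This settles the question in~\cite{ENV} of matching~\cite{ST} under pure privacy without projections, though it needs only the scalar perturbation idea of~\cite{Zheng}.
\end{remark*}

\section{Lower Bound}\label{sec:lower}
By scaling, take $\D=\frac13B$ and $L=6$. The actions then lie in $B$, and the admissible losses are the convex $6$-Lipschitz functions from $B$ to $[-4,4]$. Let $\rho(y)=\frac{35}{32}(1-y^2)_+^3$. This is a twice continuously differentiable probability density on $\R$, and $(\rho')^2\le C\rho$. For $\|\theta\|\le1$, the \emph{$\theta$-instance} is
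\[
f_t(x)=\ip\theta x+b_t,\qquad b_t\sim\rho\text{ independently}.
\]
The value observed at $x$ has density $\rho(y-\ip\theta x)$. Its derivative with respect to $\theta$ in direction $v$ is $-\ip vx\rho'(y-\ip\theta x)$. We first realize such derivatives using admissible losses. Let $J_x=[\|x\|^2-3,\|x\|^2+3]$, which contains $[-2,2]$ for every $x\in B$.

\begin{lem}\label{lem:test}
There is an absolute constant $\lambda>0$ with the following property. Let $\|\theta\|\le1$ and let $\psi:B\to[-1,1]$ be affine. Then there is a random admissible loss $F_\psi$ such that, for every $x\in B$, the value $F_\psi(x)$ has density
\[
\tfrac16\big(1+\lambda\psi(x)\rho'(y-\ip\theta x)\big),\qquad y\in J_x\,.
\]
\end{lem}
\begin{proof}
Let $p(x,y)=\psi(x)\rho(y-\ip\theta x)$. Its first and second derivatives are bounded on $B\times\R$ by an absolute constant, and it vanishes for $|y|\ge2$. For small $\lambda$, the map $y\mapsto y+\lambda p(x,y)$ is therefore an increasing diffeomorphism of $\R$ that maps $J_x$ onto itself. Draw $b$ uniformly from $[-3,3]$, and define $F=F_\psi$ by
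\[
F(x)+\lambda p(x,F(x))=\|x\|^2+b\,.
\]
The right side is uniform on $J_x$. A change of variables gives the stated density, and $|F|\le4$. Differentiating the equation twice gives
\begin{align*}
(1+\lambda p_y)\nabla F&=2x-\lambda p_x\,,\\
(1+\lambda p_y)\nabla^2F&=2I-\lambda\big(p_{xx}+p_{xy}\nabla F^\top+\nabla F\,p_{xy}^\top+p_{yy}\nabla F\nabla F^\top\big)\,.
\end{align*}
For small $\lambda$, the first identity gives $\|\nabla F\|\le3$. The second then gives $\nabla^2F\succeq0$.
\end{proof}

We call $F_0(x)=\|x\|^2+b$ the \emph{reference loss}. Let $O_t$ be the transcript after round $t$, and let $y_t=f_t(x_t)$. Let $Q$ be the law of the first $t$ rounds when $f_1,\dots,f_{t-1}$ come from the $\theta$-instance and $f_t$ is an independent reference loss. Define
\[
r_t=\E_Q\big[6\rho(y_t-\ip\theta{x_t})\mid O_t\big],\qquad G_t=\E_Q\big[x_t\,\rho'(y_t-\ip\theta{x_t})\mid O_t\big]\,.
\]
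Given $O_{t-1}$, the quantity $r_t$ is the likelihood ratio of message $t$ under the $\theta$-instance to that under the reference loss. The user's coins are fresh, so the conditional law of $(x_t,y_t)$ given $O_t$ under $Q$ does not depend on $\theta$. It follows that $\nabla_\theta r_t=-6G_t$. By Jensen's inequality and $(\rho')^2\le C\rho$,
\begin{equation}\label{eq:G}
\|G_t\|\le C,\qquad\|G_t\|^2\le Cr_t\,.
\end{equation}
The \emph{score} of message $t$ is $V_t=-6G_t/r_t$, taken to be zero when $r_t=0$. We write $\E_\theta$ for expectation under the $\theta$-instance. Since $\int\rho'=0$, we have $\E_\theta[V_t\mid O_{t-1}]=-6\,\E_Q[G_t\mid O_{t-1}]=0$.

\begin{lem}\label{lem:fisher}
Under the assumptions of Theorem~\ref{thm:lower}, $\E_\theta\|V_t\|^2\le C\eps^2n/\kappa$. If the message determines the action, then $\E_\theta\|V_t\|^2\le C\eps^2$.
\end{lem}
\begin{proof}
Closeness is preserved under mixtures. Hence, if $f_t$ is replaced by any independent random admissible loss, the law of $O_t$ is $(\eps,\delta)$-close to its law under $Q$.

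First let $f_t$ come from the $\theta$-instance, and consider the event $A=\{r_t<1/6\}$. Closeness gives $Q(A)\le\frac e6Q(A)+\delta$, so $Q(A)\le2\delta$. Using~\eqref{eq:G} on $A$,
\begin{equation}\label{eq:fisher}
\E_\theta\|V_t\|^2=36\,\E_Q\big[\|G_t\|^2/r_t\big]\le C\big(\E_Q\|G_t\|^2+\delta\big)\,.
\end{equation}

Next let $f_t=F_\psi$, where $\psi(x)=\ip vx$ for a unit vector $v$. By Lemma~\ref{lem:test}, $O_t$ has density $1+\lambda\ip v{G_t}$ with respect to $Q$. Since $e^\eps\le1+2\eps$, closeness gives
\begin{equation}\label{eq:hockey}
\E_Q\big(\lambda\ip v{G_t}-2\eps\big)_+\le\delta\qquad\text{for every unit vector }v\,.
\end{equation}
We average this inequality over $v=Z/\|Z\|$, with $Z$ standard Gaussian. Since $\kappa\ge1$, the event $\sqrt\kappa/2\le Z_1\le\sqrt\kappa$ has probability at least $e^{-\kappa/2}/6$. Independently, $\sum_{i\ge2}Z_i^2\le3n$ with probability at least $2/3$. Put $\alpha=\frac14\sqrt{\kappa/n}$. By rotation invariance and $\kappa\le n$, every fixed vector $G$ satisfies
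\[
\Pr_v\big[\ip vG\ge\alpha\|G\|\big]\ge e^{-\kappa/2}/9\,.
\]
Let $A'=\{\lambda\alpha\|G_t\|\ge4\eps\}$. The average of~\eqref{eq:hockey} now yields
\[
\E_Q\big[\|G_t\|\mathbf 1_{A'}\big]\le\frac{18\,\delta e^{\kappa/2}}{\lambda\alpha}\le\frac{18\sqrt\delta}{\lambda\alpha}\,.
\]
Together with $\|G_t\|\le C$ and $\sqrt\delta\le\eps^2$, this gives
\[
\E_Q\|G_t\|^2\le\frac{16\eps^2}{\lambda^2\alpha^2}+\frac{C\sqrt\delta}{\lambda\alpha}\le\frac{C\eps^2n}{\kappa}\,.
\]
The first claim follows from~\eqref{eq:fisher}.

If $O_t$ determines $x_t$, then $G_t=x_tm$, where $m=\E_Q[\rho'(y_t-\ip\theta{x_t})\mid O_t]$ is a bounded scalar. Taking $\psi\equiv\pm1$ in place of $\ip vx$ gives $\E_Q(\lambda|m|-2\eps)_+\le2\delta$. Hence $\E_Qm^2\le C(\eps^2+\delta)$, and the second claim follows from~\eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal I$ be the applicable bound from Lemma~\ref{lem:fisher}. Draw $\theta$ uniformly from $[-a,a]^n$, where
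\[
a=\min\Big\{\frac1{\sqrt n},\ \frac{\sqrt n}{6\sqrt{T\mathcal I}}\Big\}\,.
\]
The function $\overline x_t=\E[x_t\mid O_{t-1}]$ does not depend on $\theta$, and $\|\overline x_t\|\le1$. The transcript $O_{t-1}$ has density $\prod_{i<t}r_i$ with respect to its law under independent reference losses. This density has a bounded gradient in $\theta$, so we may differentiate under the integral. For each coordinate $k$ we obtain
\[
\partial_{\theta_k}\E_\theta[\overline x_{t,k}]=\E_\theta[\overline x_{t,k}V_{<t,k}],\qquad V_{<t}=\sum_{i<t}V_i\,.
\]
The scores are martingale differences, so $\E_\theta\|V_{<t}\|^2\le T\mathcal I$. Integrating by parts in each $\theta_k$ gives
\[
\big|\E\ip\theta{x_t}\big|=\bigg|\E\sum_{k=1}^n\frac{a^2-\theta_k^2}2\,\overline x_{t,k}V_{<t,k}\bigg|\le\frac{a^2}2\sqrt{T\mathcal I}\le\frac{a\sqrt n}{12}\,.
\]
The minimum of $\ip\theta x$ over $\D$ is $-\|\theta\|/3$, and $\E\|\theta\|\ge\E\|\theta\|_1/\sqrt n=a\sqrt n/2$. The regret, averaged over $\theta$ and the offsets $b_t$, is therefore at least
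\[
\frac{Ta\sqrt n}{12}=\min\Big\{\frac T{12},\ \frac n{72}\sqrt{T/\mathcal I}\Big\}\,.
\]
Some fixed sequence of affine losses gives at least this much regret. Substituting $\mathcal I$ proves both statements.
\end{proof}

\section{Discussion and Open Problems}
When exploration stays on the user's device, the same randomness pays for both bandit feedback and local privacy, and the regret is governed by the larger of the two costs. The privacy cost depends on $\delta$ through $\sqrt{\min\{n,\log(1/\delta)\}}$. A difference between pure and approximate privacy, of the kind noticed in~\cite{ENV}, is thus inherent in the local model. It is caused by the single evaluation, and it persists when projections are available.

Several questions remain. Our $\sqrt T$ algorithm uses projections, and we have not obtained its guarantee with one linear optimization call per round. We do not claim that Theorem~\ref{thm:joint} is optimal. For $T>n^{10/3}$ and $\eps>\sqrt\kappa/n$, our bounds inherit the gap between the non-private bounds of~\cite{BJLR} and~\cite{RH}. Finally, our privacy proofs rely on the Lipschitz condition. It would be interesting to find the price of local privacy for losses that are only convex and bounded.

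\appendix
\section{Analysis of \textsc{SecretNewton}}\label{app:newton}
We keep the notation and conventions of Section~\ref{sec:newton}.

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(a) Round $t$ belongs to the epoch, so $\hN_t(\mu_t)\le4R^2$. Accuracy gives $N_t(\mu_t)\le4R^2/(1-\beta)\le4.1R^2$. By~\eqref{eq:triangle} and $N_t(y)\ge R^2$,
\[
\|w_t(y)\|\le\sqrt{1+\beta}\,\Big(\sqrt{N_t(y)}+\sqrt{N_t(\mu_t)}\Big)\le4\sqrt{N_t(y)}\,.
\]

(b) For $i\le t$ we have $\bP_{i+1}-\bP_i=\gamma P_i^{1/2}H_iP_i^{1/2}$. For a unit vector $u$,
\[
u^\top P_i^{1/2}H_iP_i^{1/2}u=\E_i\big[\ip{\nabla(f_i+\Lambda d)(X_i)}u\ip{Z_i}{P_i^{1/2}u}\big]\le2(1+\Lambda)\|\bP_i\|^{1/2}\,.
\]
So $\|\bP_i\|^{1/2}$ starts at $1/\sigma$ and grows by at most $\gamma(1+\Lambda)\le2/\sigma$ per round. This proves the first bound.

For the second, let $A_i=\bP_i^{-1/2}(\bP_{i+1}-\bP_i)\bP_i^{-1/2}$. By accuracy and $0\preceq H_i\preceq2I$, we have $0\preceq A_i\preceq I$ and $\tr A_i\ge(1-\beta)\gamma\tr H_i$. Since $\log\det(I+A_i)\ge\frac12\tr A_i$,
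\[
\gamma\sum_{i\le t}\tr H_i\le3\sum_{i\le t}\log\det(I+A_i)=3\log\det(\sigma^2\bP_{t+1})\le6n\log(3T)\le n\ell\,.
\]

(c) The function $d$ is convex and $d(\mu_t)=0$, so $d(X_t)\le\ip{\nabla d(X_t)}{X_t-\mu_t}$ almost surely. By convexity and Jensen's inequality, $\E_t\ip{\nabla f_t(X_t)}{X_t-\mu_t}\ge\E_tf_t(X_t)-f_t(\mu_t)\ge0$. The claim follows because $\tr H_t=\E_t\ip{\nabla(f_t+\Lambda d)(X_t)}{X_t-\mu_t}$.
\end{proof}

For Lemma~\ref{lem:accurate} we need a matrix Bernstein inequality with a growing normalization. Its proof follows the method of Ahlswede and Winter~\cite{AW}.

\begin{lem}\label{lem:bernstein}
Let $0\prec N_1\preceq\dots\preceq N_T$ be predictable $m\times m$ matrices, and let $E_1,\dots,E_T$ be symmetric martingale differences. Suppose that $\Xi_t=N_t^{-1/2}E_tN_t^{-1/2}$ satisfies $\|\Xi_t\|\le b$ and $\E_t\Xi_t^2\preceq vI$. Then, with probability at least $1-2mTe^{-\ell}$, for all $t\le T$,
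\[
\pm\sum_{i\le t}E_i\preceq\big(2\sqrt{vT\ell}+2b\ell\big)N_t\,.
\]
\end{lem}
\begin{proof}
Let $U_t=N_t^{-1/2}(\sum_{i\le t}E_i)N_t^{-1/2}$, with $U_0=0$ and $N_0=N_1$. Then $U_t=K_tU_{t-1}K_t^\top+\Xi_t$, where $K_t=N_t^{-1/2}N_{t-1}^{1/2}$ is predictable and has norm at most $1$. Passing from $U_{t-1}$ to $K_tU_{t-1}K_t^\top$ increases no singular value, so it does not increase $\tr\cosh(\theta\,\cdot)$.

For $0<\theta\le1/b$ we have $\E_te^{\pm\theta\Xi_t}\preceq I+\theta^2\E_t\Xi_t^2\preceq e^{\theta^2v}I$. The Golden--Thompson inequality $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ therefore gives
\[
\E_t\tr\cosh(\theta U_t)\le e^{\theta^2v}\tr\cosh(\theta U_{t-1})\,.
\]
By Markov's inequality, $\Pr[\|U_t\|\ge u]\le2m\,e^{\theta^2vT-\theta u}$. Take $\theta=\min\{1/b,\sqrt{\ell/(vT)}\}$ and $u=2\sqrt{vT\ell}+2b\ell$, and apply a union bound over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
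Call $t$ \emph{active} if $t\le\tau$ and $1,\dots,t$ are accurate. This event is determined before round $t$. For active $t$ we split the increments of $\hN_t-N_t$ and $\hM_t-M_t$ into their conditional means and centered parts, and bound each in turn.

\emph{Conditional means.} Let $Y^\circ$ be the value that $Y_t$ would take without the replacement in line 6 and the truncation in line 7. The function $\Lambda(d(X)-d(X'))$ is $2$-Lipschitz in $(Z,Z')$ and has mean zero. Gaussian concentration gives $\E_t(Y^\circ)^4\le C$, and shows that $Y_t=Y^\circ$ outside an event of probability $Ce^{-c\ell}$, on which $Y_t=0$. By Cauchy--Schwarz, replacing $Y_t$ by $Y^\circ$ changes $\E_t[Y_tZ_t]$ and $\E_t[Y_t(Z_tZ_t^\top-I)]$ by at most $Cne^{-c\ell}$ in norm. By~\eqref{eq:compare},
\[
\E_t[Y^\circ\mid Z_t]=\phi_t(Z_t)+\big(f_t(\Pi X_t)-f_t(X_t)\big)-\text{constant}\,.
\]
The constant contributes to neither expectation. The middle term is at most $d(X_t)\le\|Z_t\|$ in absolute value. For a unit vector $u$, splitting according to whether $|\ip u{Z_t}|\le\sqrt\ell$ gives
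\begin{align*}
\E_t\big[d(X_t)\,|\ip u{Z_t}|\big]&\le\sqrt\ell\,\E_td(X_t)+Cne^{-c\ell}\,,\\
\E_t\big[d(X_t)\,|\ip u{Z_t}^2-1|\big]&\le\ell\,\E_td(X_t)+Cne^{-c\ell}\,.
\end{align*}
Put $\Delta_t=\tr H_t/\Lambda+1/T$. By Lemma~\ref{lem:geometry}(c),
\[
\|\E_t[Y_tZ_t]-g_t\|\le\sqrt\ell\,\Delta_t,\qquad\|\E_t[Y_t(Z_tZ_t^\top-I)]-H_t\|\le\ell\Delta_t\,.
\]
Now use Lemma~\ref{lem:geometry}(a) and $\eta=R\ell\gamma\le\ell\gamma\sqrt{N_t(y)}$. At any point $y$, the conditional means of the two increments are at most $16\gamma\ell\Delta_tN_t(y)$ and $8\gamma\ell^{3/2}\Delta_tN_t(y)$ in absolute value. By Lemma~\ref{lem:geometry}(b), $\gamma\sum_{i\le t}\Delta_i\le n\ell/\Lambda+\gamma\le2\ell^{-2}$. Hence the conditional means up to round $t$ add up to $O(\ell^{-1/2})N_t(y)$.

\emph{Centered parts.} Identify a polynomial of degree at most two in $y$ with the symmetric matrix of the corresponding quadratic form in $(y,1)\in\R^{n+1}$. Pointwise inequalities then become semidefinite inequalities, and $N_t\succ0$. In the coordinates $a=N_t^{1/2}(y,1)$ we can write $w_t(y)=Wa$ and $R=\ip qa$. Here $\|W\|\le4$ by Lemma~\ref{lem:geometry}(a), and $\|q\|\le1$ because $N_t(y)\ge R^2$. The increments of $\hN_t$ and $\hM_t$ have matrices
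\[
\gamma Y_t\,W^\top(Z_tZ_t^\top-I)W\qquad\text{and}\qquad\gamma\ell Y_t\big(W^\top Z_tq^\top+qZ_t^\top W\big)\,.
\]
We have $|Y_t|\le\sqrt\ell$, and $Y_t=0$ unless $\|Z_t\|^2\le n\ell$. So both matrices have norm $O(\gamma n\ell^2)$. Since $\E(ZZ^\top-I)^2=(n+1)I$ and $\E\|Z\|^2=n$, both have conditional second moment at most $O(\gamma^2n\ell^3)I$. Centering preserves these bounds up to a constant factor.

Apply Lemma~\ref{lem:bernstein} to each of the two sequences of centered increments. Once $t$ is no longer active, set the increments to zero and keep $N_t$ fixed. With probability at least $1-4(n+1)Te^{-\ell}\ge1-T^{-2}$, both partial sums up to every active $t$ are bounded in absolute value, at every $y$, by
\[
O\big(\gamma\ell^2\sqrt{nT}+\gamma n\ell^3\big)N_t(y)=O\big(1/\ell+\sqrt{n/T}\big)N_t(y)=O(1/\ell)N_t(y)\,.
\]
The last step uses $\sqrt{n/T}\le\sigma\le1/\ell$.

On this event, every active $t$ satisfies
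\[
|\hN_{t+1}-N_{t+1}|+|\hM_{t+1}-M_{t+1}|\le O(\ell^{-1/2})N_t\le\beta N_{t+1}\,.
\]
The index $1$ is accurate by definition, so the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
We drop the subscript $t$. By convolving $\phi$ with a Gaussian whose variance tends to zero, we may assume that $\phi$ is smooth with bounded derivatives. This preserves convexity and the Lipschitz constant, and both sides of the claim are continuous under uniform convergence of $\phi$. Let $\xi=\ip vZ$, and define
\[
\mathcal B(z)=\phi(w)-\phi(z)-\ip{\nabla\phi(z)}{w-z}\,.
\]
Then $0\le\mathcal B(z)\le4\|w-z\|$ and $\nabla\mathcal B(z)=-\nabla^2\phi(z)(w-z)$. Gaussian integration by parts gives $g=\E\nabla\phi(Z)$, $H=\E\nabla^2\phi(Z)$, and
\begin{align*}
\E\mathcal B(Z)&=\phi(w)-\E\phi(Z)-\ip gw+\tr H\,,\\
\E[\xi\mathcal B(Z)]&=-v^\top Hw+\E[v^\top\nabla^2\phi(Z)Z]=-v^\top Hw+\E[\xi\tr\nabla^2\phi(Z)]\,.
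\end{align*}
Add these identities, and use $\mathcal B\ge0$ and $\tr\nabla^2\phi\ge0$. We obtain
\[
\E\phi(Z)-\phi(w)\le-\ip gw-v^\top Hw+2\tr H+\E[(-1-\xi)_+\mathcal B(Z)]+\E[(\xi-1)_+\tr\nabla^2\phi(Z)]\,.
\]
One more integration by parts shows that the last term equals $\E[\mathbf 1_{\xi>1}\ip{\nabla\phi(Z)}{(\xi-1)Z-v}]$. By Cauchy--Schwarz, the last two terms are at most $C(\sqrt n+\|w\|)\Pr[\xi>1]^{1/2}$. Finally, $\Pr[\xi>1]\le e^{-1/(2\|v\|^2)}$.
\end{proof}

\section{Keeping the Actions of \textsc{SecretBandit} in the Domain}\label{app:domain}
Suppose that $L=D=1$ and $\D\supseteq rB$. Following~\cite{FKM}, run Algorithm~\ref{alg:first} on the set $(1-\zeta/r)\D$. Let $\zeta$ be the minimum of $r$, $\sqrt{nr}\,T^{-1/4}$, and the largest value allowed by the relevant privacy lemma. All actions lie in $(1-\zeta/r)\D+\zeta B\subseteq\D$, and the oracle for $\D$ also optimizes over the smaller set.

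Shrinking the comparator adds at most $\zeta T/r$ to the regret. By Lemma~\ref{lem:reg1}, the term $\sqrt n\,T^{3/4}$ in Theorems~\ref{thm:upper} and~\ref{thm:joint} becomes $\sqrt{n/r}\,T^{3/4}$, and the privacy terms are unchanged. (If $\zeta=r$, the new term is at least $T$ and the bound is trivial.) For a Euclidean ball we have $r=1/2$, so the matching bounds of the introduction also hold for protocols that play only in $\D$.

\end{document}
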